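# LOCKING OF THE OPTIMAL INITIAL MOMENT IN UNIFORMLY CONVEX NEUTRAL TYPE PROBLEMS WITH CONSTANT DELAYS

Claude

*Autonomous unpublished manuscript*

Let $0<h_1<\dots<h_m$ and $\tau>0$ be constant delays; let $a<b<t_1$ be numbers with $t_1-b>\max\{\tau,h_1+h_m\}$; let $V\subset\mathbb R^r$ be a closed convex set containing $0$. Let $\mathcal P$ be the space of collections $P=(A_1,\dots,A_m,f,\varphi,x_0,q)$, $x_0\in\mathbb R^n$, with the following properties:

1) the $n\times n$ matrices $A_j(t,v)$, the $n$-vectors $f(t,x_1,x_2,v)$, $\varphi(t)$ and the scalar $q(x)$ are of class $C^\infty$ for all $t\in\mathbb R$, $x,x_1,x_2\in\mathbb R^n$, $v\in\mathbb R^r$;

2) $A_j,f,\dot\varphi,q'$ and each of their derivatives are bounded.

These bounds and $|x_0|,|\varphi(0)|,|q(0)|$ make $\mathcal P$ a Fréchet space. Denote by $\kappa=\kappa(P)$ the largest of the sup-norms of $q'',\varphi'',\varphi'''$ and of those first and second partial derivatives of $A_j,f$ which involve $t$, $x_1$ or $x_2$.

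A control is a bounded measurable function with values in $V$. A moment $t_0\in[a,b]$ and a control $v$ determine a unique solution, absolutely continuous on $[t_0,t_1]$, of
$$\dot x(t)=\sum_{j=1}^mA_j(t,v(t))\dot x(t-h_j)+f(t,x(t),x(t-\tau),v(t)),\quad t\in[t_0,t_1],\tag{1}$$
$$x(t)=\varphi(t)\quad(t<t_0),\qquad x(t_0)=x_0.\tag{2}$$
Put
$$\mathcal J(t_0,v)=q(x(t_1))+\frac12\int_{t_0}^{t_1}|v|^2dt,\qquad W(t_0)=\inf_v\mathcal J(t_0,v).$$

**Definition 1.** Let $p\in C^1[a,b]$ be the cost of starting. A moment $\tilde t_0$ is *optimal* for $(P,p)$ if it minimizes $p+W$ on $[a,b]$. It is *locked* if, for some $\varepsilon>0$,
$$(p+W)(s)\ge(p+W)(\tilde t_0)+\varepsilon|s-\tilde t_0|,\qquad s\in[a,b].$$

**Definition 2.** The problem $P$ is *uniformly convex* if, for some $\nu\in(0,1]$,
$$\partial_\varepsilon^2\mathcal J(t_0,v+\varepsilon\xi)\big|_{\varepsilon=0}\ge\nu\int_{t_0}^{t_1}|\xi|^2dt$$
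for all $t_0\in[a,b]$, all controls $v$ and all bounded measurable $\xi$.

Such problems form an open set $\mathcal P_0$. Every $P$ falls into $\mathcal P_0$ when $q$ is multiplied by a small factor (see Lemma 1).

**Definition 3.** Let $\Lambda=\mathbb Zh_1+\dots+\mathbb Zh_m$. For $d\in\Lambda$ let $\langle d\rangle$ be the least number of terms $\pm h_j$ with sum $d$. A moment $u\in(a,b)$ is *resonant* if $t_1-d\in\{u,u+\tau\}$ for some $d\in\Lambda$. The least $\langle d\rangle$ for such $d$ is denoted by $\operatorname{ord}u$, and the set of resonant moments by $\mathcal R$.

For $m=1$ the resonant moments are the finitely many positions excluded by the hypotheses of Gorgodze [1]. If the $h_j$ are incommensurable, $\mathcal R$ is dense. The theorems of [1] give one-sided inequalities for the optimal moment and, under continuity assumptions, an equation. We ask whether, in a typical problem, an equation determines this moment.

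**Theorem 1.** *Let $P\in\mathcal P_0$. For each $s\in[a,b]$ the infimum $W(s)$ is attained at a unique control, and*
$$W(s)=W_0(s)+\sum_{u\in\mathcal R}c(u)(s-u)_+,\qquad |W_0''|\le C_0\kappa,\qquad |c(u)|\le C_0\vartheta^{\operatorname{ord}u}.\tag{3}$$
*Here $W_0\in C^{1,1}[a,b]$, and the constants $C_0$ and $\vartheta\in(0,1)$ are locally uniform in $P$. If no $A_j$ depends on $v$, only finitely many $c(u)$ differ from zero.*

**Theorem 2.** *Let $P\in\mathcal P_0$ and $s\in(a,b)\setminus\mathcal R$. Let $\tilde v,\tilde x$ be the optimal control and trajectory for $t_0=s$, and let $[t]$ denote evaluation along them. Define row vectors $\chi,\psi$ on $[s,t_1]$ by*
$$\begin{cases}\dot\chi(t)=-\psi(t)f_{x_1}[t]-\psi(t+\tau)f_{x_2}[t+\tau],&\chi(t_1)=q'(\tilde x(t_1)),\\ \psi(t)=\chi(t)+\sum_j\psi(t+h_j)A_j[t+h_j],&\psi(t)=0\quad(t>t_1).\end{cases}\tag{4}$$
*Put $\mathcal H=\chi\dot{\tilde x}+|\tilde v|^2/2$ on $[s,t_1]$ and $\mathcal H=0$ before $s$. Then $\mathcal H$ coincides a.e. with a function of bounded variation, and*
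$$-W'(s)=\sum_{u\in\Sigma}\big[\mathcal H(u+)-\mathcal H(u-)\big],\qquad\Sigma=[s,t_1)\cap\big(\{s,s+\tau\}+\Lambda\big).\tag{5}$$
*In particular, if $s$ is optimal for $(P,p)$, this sum equals $p'(s)$.*

**Theorem 3.** *Let $n=r=1$, $V=\mathbb R$, $P\in\mathcal P_0$, and let everywhere*
$$A_j>0,\quad\partial_vA_j>0,\quad f_v>0,\quad q'<0,\tag{6}$$
$$f\ge0,\quad f_{x_1}\ge0,\quad f_{x_2}\ge0,\quad f_{x_2v}\ge0,\quad\dot\varphi\ge0.\tag{7}$$
*Suppose that the initial jumps of the state and of the velocity,*
$$x_0-\varphi(s)\quad\text{and}\quad\sum_jA_j(s,v)\dot\varphi(s-h_j)+f(s,x_0,\varphi(s-\tau),v)-\dot\varphi(s),\tag{8}$$
*have the same strict sign $\varsigma=\pm1$ for all $s\in[a,b]$, $v\in\mathbb R$. Then $-\varsigma c(u)\ge0$ on $\mathcal R$, and for some $c_0>0$*
$$-\varsigma c(u)\ge c_0^{\,1+\operatorname{ord}u},\qquad u\in(a,b)\cap(t_1+\Lambda).\tag{9}$$
*If the inequalities (7) are strict, then (9) holds for all $u\in\mathcal R$ and for all problems in a neighbourhood of $P$.*

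**Theorem 4.** *Let $n,r$ be arbitrary and $V=\mathbb R^r$. For all $P$ in a residual subset of $\mathcal P_0$, the function $W$ fails to be differentiable exactly at the resonant moments. If, in addition, the $h_j$ are incommensurable, then for such $P$ and any $p$ an optimal moment for the starting cost $p(s)-\lambda s$ cannot depend on $\lambda$ continuously and strictly monotonically on any interval.*

**Theorem 5.** *Let $P\in\mathcal P_0$.*

1) *A moment locked for $(P,p)$ is locked for all nearby pairs in $\mathcal P\times C^1[a,b]$. If it lies in $(a,b)$, it is resonant.*

2) *Suppose that all $c(u)\ge0$ and that $c(u)>0$ on a dense subset of $[a,b]$. Then the optimal moment is locked for an open dense set of $p\in C^1[a,b]$. If $p\in C^2$ and $p''\ge C_0\kappa$, the optimal moment $t_0(\lambda)$ for $p(s)-\lambda s$ is unique and forms a devil's staircase: it maps $\mathbb R$ continuously and monotonically onto $[a,b]$, is locally constant on an open dense set, and equals $u\in\mathcal R$ on an interval of length $c(u)$.*

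3) *The set of $\lambda\in\mathbb R$ for which no moment is locked for $p(s)=-\lambda s$ has measure at most $C_0\kappa(b-a)$. If $\kappa=0$, it has Hausdorff dimension zero.*

At a locked moment, the same pair $(\tilde t_0,\tilde v)$ is optimal for a whole interval of values of $p'(\tilde t_0)$. Hence no formula expressing $p'(\tilde t_0)$ through $P$ and this pair can be a necessary condition there. For incommensurable delays, Theorem 3 with $\varsigma=-1$ and Theorem 5 give an open set of scalar problems in which locking is the generic case. For $\varsigma=+1$, on the contrary, no point of $(a,b)\cap(t_1+\Lambda)$ is ever optimal. By Theorem 1, a dense set of corners of $W$ is possible only when the control enters the neutral coefficients.

**Example.** Take $V=\mathbb R$, $\varphi(t)=t$, $x_0<a$, $q(x)=-\varepsilon x$ with small $\varepsilon>0$, and
$$\dot x(t)=\frac{2+\tanh v(t)}{4(m+1)}\Big(\sum_j\dot x(t-h_j)+f_0(x(t),x(t-\tau))\Big).\tag{10}$$
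For $f_0=\frac12(1+\tanh(x_1+x_2))$, Theorem 3 applies with $\varsigma=-1$ and strict inequalities. For $f_0\equiv1$ it applies with $\kappa=0$. Thus, for $f_0\equiv1$, delays $1,\sqrt2$ and $p(s)=-\lambda s$, the optimal duration $t_1-t_0(\lambda)$ runs continuously through an interval. Yet it belongs to $\mathbb Z+\sqrt2\,\mathbb Z$ for all $\lambda$ with $a<t_0(\lambda)<b$, except for a set of dimension zero.

**Remark.** Let $V=\mathbb R^r$, and let $W^c$ be the value under terminal constraints $q^i(x(t_1))=0$, $i=1,\dots,l$, with $q^i$ of the same class as $q$. Suppose that, for some numbers $\pi_i$, the problem with terminal cost $q+\sum\pi_iq^i$ is uniformly convex, with value $W$. Suppose also that its optimal control for $t_0=s\in(a,b)$ satisfies the constraints, and that their differentials in $v$ are linearly independent there. Then $W^c(s')=W(s')+O(|s'-s|^2)$. So $W^c$ has the same derivative, or the same corner, at $s$ as $W$.

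We add some comments on earlier work. For $m=1$ and continuous $\tilde v$, summing the jumps in (5) gives the three terms of the equation in [1, Theorem 3]. Conditions of this kind for further classes of neutral problems are in [2]–[4]. Boccia and Vinter [5] proved a two-sided free end-time condition for retarded systems without delays in the control. Incommensurable shifts are known to destroy the smoothness in $t$ of solutions of linear boundary value problems; see [6], [7]. To my knowledge, neither the decomposition (3) nor the generic locking of an optimal moment has been established before. Devil's staircases of ground states are familiar in statistical mechanics [8]. Lemma 2 adapts the decay argument of Demko, Moss and Smith [9]. The proof of Theorem 3 uses the idea of submodularity [10] and the chain argument behind the Fine–Wilf theorem [11]. The setting of [1] is wider in other respects, and nothing is asserted here for variable delays or without uniform convexity.

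The proofs rest on one observation. After a translation of time, a second difference of $W$ measures the interaction between cutting a short piece off the left end of the time interval and cutting one off the right end. We therefore treat the two ends as additional controls. Below, $C$ denotes constants that are locally uniform in $P$ and do not depend on the controls or on the moments considered.

Let $I=[a,t_1]$ and $\omega=(v,\eta)$, $\eta=(\alpha,\gamma,\beta,\theta)$. Here $v\in L^\infty(I,\mathbb R^r)$, the functions $\alpha,\gamma,\beta:I\to[0,1]$ are measurable, and $\theta\in[0,1]$ is a constant function. For $t<a$ put $v=0$, $\alpha=\gamma=\beta=1$, $x=x_0$. Increments are extended by zero outside $I$. Consider the system
$$\begin{aligned}N(t)={}&\sum_jA_j(t+\theta,v)\,y(t-h_j)+(1-\gamma)f(t+\theta,x(t),x(t-\tau),v)\\&+\gamma f(t+\theta,x(t),\varphi(t+\theta-\tau),v),\\ y(t)={}&(1-\alpha)N(t)+\alpha\dot\varphi(t+\theta),\qquad\dot x(t)=(1-\alpha)\beta N(t),\qquad x(a)=x_0,\end{aligned}\tag{11}$$
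where $v,\alpha,\gamma,\beta$ are taken at $t$. Put $Q(\omega)=q(x(t_1))$ and $J(\omega)=Q(\omega)+\frac12\|v\|_2^2$. For
$$\eta_{s,\theta}=(1_{t<s},\,1_{t<s+\tau},\,1_{t<t_1-\theta},\,\theta),\qquad a\le s\le s+\theta\le b,$$
system (11) is (1), (2) translated by $\theta$. Hence
$$J(v,\eta_{s,\theta})=\mathcal J(s+\theta,v(\cdot-\theta))+\frac12\int_{I\setminus[s,t_1-\theta]}|v|^2dt.\tag{12}$$

Let $D$ be the finite set of numbers $\sum k_jh_j\le t_1-a$ with integers $k_j\ge0$. A subscript $d$ will denote the value at $t-d$. Finitely many substitutions turn (11) into a retarded equation
$$\dot x=G(t+\theta,X,\Omega),\qquad X=(x_d,x_{d+\tau})_{d\in D},\quad\Omega=(v_d,\alpha_d,\gamma_d,\beta_d)_{d\in D}.$$
The function $G=(1-\alpha_0)\beta_0N_0$ is smooth, and it is bounded together with each derivative. Its second derivatives involving $t$ or $X$ are bounded by $C\kappa$. For increments $z$ of $x$ and $\xi$ of $\omega$, we write $Z$ and $\Xi$ for the increments of $X$ and $\Omega$.

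Let $\chi$ be the adjoint function of the linear equation $\dot z=G_XZ+g$, $z=0$ for $t\le a$, so that
$$q'(x(t_1))z(t_1)=\int_I\chi g\,dt\qquad\text{for all }g\in L^1.\tag{13}$$
It is Lipschitz, and $|\chi|\le C$.

**Lemma 1.** *If $\omega,\omega'$ have the same $\theta$, then*
$$Q(\omega')-Q(\omega)=\int_I\chi\,[G(t+\theta,X,\Omega')-G(t+\theta,X,\Omega)]\,dt+O(\|\omega'-\omega\|_1^2).\tag{14}$$
*For arbitrary bounded increments $\xi,\xi'$,*
$$Q''(\omega)[\xi,\xi']=\int_I\chi\,G_{\Omega\Omega}[\Xi,\Xi']\,dt+O(\kappa\|\xi\|_1\|\xi'\|_1).\tag{15}$$

*Proof.* By Gronwall's inequality, the difference $z$ of the two trajectories satisfies $\|z\|_\infty\le C\|\omega'-\omega\|_1$. Moreover,
$$\dot z=G_XZ+G(t+\theta,X,\Omega')-G(t+\theta,X,\Omega)+O(|Z|^2+|Z||\Omega'-\Omega|).$$
Now (13) gives (14).

The first variations $z,z'$ in the directions $\xi,\xi'$ are bounded by $C\|\xi\|_1$ and $C\|\xi'\|_1$. Applying (13) to the second variation, we get
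$$Q''[\xi,\xi']=q''[z(t_1),z'(t_1)]+\int_I\chi\,G''[(\theta_\xi,Z,\Xi),(\theta_{\xi'},Z',\Xi')]\,dt,$$
where $\theta_\xi$ is the last component of $\xi$. This gives (15). ∎

As a form on $L^2$, the last expression is bounded and continuous in $P$, uniformly in $\omega$, and it is linear in $q$. This proves the assertions made after Definition 2. By (14), the gradient $\nabla Q$ with respect to $v$ satisfies $\|\nabla Q\|_\infty\le M$, with $M$ locally uniform in $P$.

**Lemma 2.** *Let $T=T_0+T_1$ act on $L^2(I,\mathbb R^r)$ with $\|T\|\le\rho<1$. Suppose that*
$$T_0\xi(t)=\sum_{d\in D-D}a_d(t)\xi(t+d),\qquad\|T_1\|_{L^1\to L^\infty}\le C\kappa,$$
*where the matrices $a_d$ are bounded and measurable. Put $R=(1-T)^{-1}$ and $R_0=\sum_{k\ge0}T_0^k$. Then, with $C$ and $\vartheta\in(0,1)$ depending also on $\rho$,*
$$|R_0\xi(t)|\le C\sum_{d\in\Lambda}\vartheta^{\langle d\rangle}|\xi(t+d)|,\qquad\|R-R_0\|_{L^1\to L^\infty}\le C\kappa.$$
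*In particular, $R$ has norm at most $C$ on $L^1$ and on $L^\infty$.*

*Proof.* Let $\ell=\max\{\langle d\rangle:d\in D-D\}$. Write $T_0^k\xi(t)=\sum_{\langle d\rangle\le k\ell}a_{k,d}(t)\xi(t+d)$, with distinct $d$ and with $a_{k,d}(t)=0$ for $t+d\notin I$. The operator $T^k-T_0^k$ is bounded from $L^1$ to $L^\infty$.

Let an interval $U$ shrink to a Lebesgue point $t$ of $a_{k,d}$, with $t$ and $t+d$ interior to $I$. For unit vectors $z,z'$,
$$|U|^{-1}\big(T^k(z1_{U+d}),\,z'1_U\big)_{L^2}\to z'\cdot a_{k,d}(t)z.$$
Therefore $\|a_{k,d}\|_\infty\le\rho^k$. Summing over $k\ge\langle d\rangle/\ell$ gives the first estimate with $\vartheta=\rho^{1/\ell}$.

At most $(2k+1)^m$ elements of $\Lambda$ satisfy $\langle d\rangle\le k$. So the series for $R_0$ converges in norm on $L^1$, $L^2$ and $L^\infty$. The second estimate follows from
$$R=R_0+R_0T_1R_0+R_0T_1RT_1R_0.\qquad∎$$

**Proof of Theorem 1.** Let $\bar J$ be a functional (12), or a convex combination of two of them. At every control its Hessian lies between $\nu$ and $1/\varepsilon$, where $\varepsilon\in(0,1)$ is a small fixed number. Let $\Pi$ be the pointwise projection onto $V$. The map
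$$v\mapsto\Pi(v-\varepsilon\nabla\bar J(v))\tag{16}$$
preserves the set of controls with $|v|\le M$ and is an $L^2$-contraction there. By convexity, its fixed point is the unique minimizer of $\bar J$. This proves the first assertion. By (14), $W$ is Lipschitz.

Take $0<\delta<\min\{1,h_1,\tau\}$ with $s\pm\delta\in[a,b]$, and put
$$E=[s-\delta,s),\qquad F=[t_1-\delta,t_1),$$
$$\eta=\eta_{s-\delta,0},\qquad e=(1_E,1_{E+\tau},0,0),\qquad e'=(0,0,-1_F,\delta).$$
For $i,k\in\{0,1\}$ let $J_{ik}(v)=J(v,\eta+ie+ke')$. By (12), its minimum is $m_{ik}=W(s+(i+k-1)\delta)$. Thus
$$\Delta:=W(s+\delta)-2W(s)+W(s-\delta)=m_{11}-m_{01}-m_{10}+m_{00}.$$

For $\sigma\in[0,1]$ let $v^{\sigma k}$ minimize $J_{\sigma k}=(1-\sigma)J_{0k}+\sigma J_{1k}$. The minimum is concave and Lipschitz in $\sigma$, with supergradient $(J_{1k}-J_{0k})(v^{\sigma k})$. Hence
$$m_{1k}-m_{0k}=\int_0^1(J_{1k}-J_{0k})(v^{\sigma k})\,d\sigma.\tag{17}$$
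With $w=v^{\sigma1}-v^{\sigma0}$, we obtain
$$\Delta=\int_{[0,1]^3}Q''\big(v^{\sigma0}+\rho'w,\ \eta+\rho e+\rho'e'\big)\big[(0,e),(w,e')\big]\,d\rho\,d\rho'd\sigma.\tag{18}$$

To estimate $w$, write
$$\nabla J_{\sigma0}(v^{\sigma1})-\nabla J_{\sigma0}(v^{\sigma0})=Hw,\qquad g=\nabla(J_{\sigma1}-J_{\sigma0})(v^{\sigma1}),$$
where $H$ is the mean Hessian on the segment, so that $\nu\le H\le1/\varepsilon$. By (15), $\|g-g_0\|_\infty\le C\kappa\delta$, where $g_0$ is an average of functions of the form
$$-\sum_{d\in D}\big(1_F\,\chi G_{v_d\beta_0}\big)^{\top}(t+d).\tag{19}$$

Subtract the two fixed point equations (16). Since $\Pi$ is nonexpansive at each $t$, there is a measurable matrix $B(t)$ of norm at most $1$ such that
$$w=B\,[(1-\varepsilon H)w-\varepsilon g].$$
By (15), Lemma 2 applies to $T=B(1-\varepsilon H)$, and $w=-\varepsilon RBg$. Setting $w_0=-\varepsilon R_0Bg_0$, we get
$$|w_0(t)|\le C\sum_{d\in\Lambda}\vartheta^{\langle d\rangle}1_F(t+d),\qquad\|w-w_0\|_\infty\le C\kappa\delta,\qquad\|w\|_1\le C\delta.$$
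The same computation with $e$ in place of $e'$ has $\|g\|_1\le C\delta$ and estimates $v^{10}-v^{00}$. So
$$\|v^{01}-v^{00}\|_1+\|v^{10}-v^{00}\|_1\le C\delta.\tag{20}$$

Let $\Xi_E$ be the increment of $\Omega$ generated by $e$. Let $\Xi_F$ be the one generated by the increments $w_0$ of $v$ and $-1_F$ of $\beta$. By (15) and (18),
$$\Delta=\int_{[0,1]^3}\int_I\chi\,G_{\Omega\Omega}[\Xi_E,\Xi_F]\,dt\,d\rho\,d\rho'd\sigma+O(\kappa\delta^2).\tag{21}$$
Consequently
$$|\Delta|\le C\kappa\delta^2+C\sum_{d\in\Lambda}\vartheta^{\langle d\rangle}\big|(E\cup(E+\tau))\cap(F-d)\big|=\int(\delta-|s-u|)_+\,d\mu(u).$$
Here $\mu$ is the sum of $C\kappa\,du$ and of masses $C\vartheta^{\langle d\rangle}$ at the points $t_1-d$ and $t_1-\tau-d$. Divide by $\delta^2$, integrate against a nonnegative test function of $s$, and let $\delta\to0$. We find that $-\mu\le W''\le\mu$ on $(a,b)$ in the sense of distributions, which gives (3).

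If no $A_j$ depends on $v$, then $G_{v_dv_{d'}}=0$ for $d\ne d'$. So $T_0$ and $R_0$ are multiplication operators, and $w_0$ is supported in $F-D$. The estimate of $\Delta$ then contains only finitely many $d$. ∎

**Lemma 3.** *The map $P\mapsto W$ is continuous from $\mathcal P_0$ into the space of Lipschitz functions on $[a,b]$. In particular, each $c(u)$ is continuous in $P$.*

*Proof.* Continuity in the uniform norm follows from Gronwall's inequality. One finite measure $\mu$ serves for all problems near $P$. By removing finitely many points, split $(a,b)$ into open intervals of arbitrarily small $\mu$-measure. On each of them, $W'$ differs from the mean slope of $W$ by at most that measure. The mean slopes are continuous in $P$. ∎

**Proof of Theorem 2.** Extend $\tilde v$ by zero. By (12), $v^{10}=\tilde v$ and $v^{01}=\tilde v(\cdot+\delta)$. So (20) shows that $\tilde v$ has bounded variation.

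Let $\omega=(\tilde v,\eta_{s,0})$. We check that the functions $\chi$ in (4) and (13) agree on $[s,t_1]$. If $g$ is supported there, then $z$ and $\zeta=G_XZ$ vanish before $s$, and
$$\zeta(t)=\sum_jA_j[t]\zeta(t-h_j)+f_{x_1}[t]z(t)+f_{x_2}[t]z(t-\tau),\qquad t>s.$$
For the solution of (4) this gives
$$\int_s^{t_1}\chi\zeta\,dt=\int_s^{t_1}\psi\,[f_{x_1}z+f_{x_2}z(\cdot-\tau)]\,dt=-\int_s^{t_1}\dot\chi z\,dt,$$
and (13) follows. Thus $\mathcal H=\chi G+|\tilde v|^2/2$ on $I$, and $\mathcal H$ has bounded variation. Denote the sum in (5) by $S$.

Choose a finite set $\Sigma'\subset\Sigma$ containing $s$ and $s+\tau$. For small $\delta$ of either sign, define $\omega^\delta(t)=\omega(t-\delta)$ when $t$ lies between $u$ and $u+\delta$ for some $u\in\Sigma'$. Put $\omega^\delta=\omega$ elsewhere. Then $\omega^\delta$ consists of a control and $\eta_{s+\delta,0}$, so
$$W(s+\delta)-W(s)\le J(\omega^\delta)-J(\omega).$$

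Since $s$ is not resonant, $t_1\notin\Sigma'+D$. Hence $\Omega^\delta$ differs from $\Omega$ only between $u$ and $u+\delta$, for finitely many $u\in\Sigma$. As $\delta\to\pm0$, the vector $\Omega$ tends there to $\Omega(u\pm)$. The limit of $\Omega^\delta$ differs from $\Omega(u\mp)$ only by the jumps of $\omega$ at points $u-d\in\Sigma\setminus\Sigma'$, $d\in D$. By (14),
$$\lim_{\delta\to\pm0}\frac{J(\omega^\delta)-J(\omega)}\delta=-S+O\Big(\sum_{u\in\Sigma\setminus\Sigma'}|\omega(u+)-\omega(u-)|\Big).$$
Letting $\Sigma'$ exhaust $\Sigma$, we get $W'_+(s)\le-S\le W'_-(s)$. By Theorem 1 the two derivatives coincide. ∎

**Proof of Theorem 3.** Fix $s\in\mathcal R$, so that $c(s)=\lim_{\delta\to0}\Delta/\delta$. All arguments of the data that occur below lie in one compact set, which can be kept for nearby problems. Only the inequalities on this set are used, and this will prove the assertion about a neighbourhood. The positive constants $c_1,c_2<1$ below do not depend on $s$ or $\delta$.

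First we freeze the control on $E$. In all four problems $J_{ik}$, prescribe on $E$ the values of $v^{00}$ if $\varsigma=-1$, and those of $v^{01}$ if $\varsigma=+1$. Let $\hat\Delta$ be the new mixed difference of the minima. In $J_{10}$ and $J_{11}$ the values on $E$ enter only through $\frac12\int_E|v|^2$, so $m_{11}-m_{10}$ is unchanged. For $\varsigma=-1$, $m_{00}$ is unchanged and $m_{01}$ does not decrease. For $\varsigma=+1$ their roles are exchanged. In both cases
$$-\varsigma\Delta\ge-\varsigma\hat\Delta.$$
The derivation of (21) applies to $\hat\Delta$, with $\Pi$ equal on $E$ to the projection onto the prescribed value. Now $B=0$ on $E$ and $B=1$ elsewhere.

Next we find the sign of $w_0$. By (6), (7) and (11), $G$ is a sum of products of nonnegative factors. Each factor involves at most one $v_d$ and is nondecreasing in it. Hence
$$G_X\ge0,\qquad G_{v_d\beta_0}\ge0,\qquad G_{v_dv_{d'}}\ge0\quad(d\ne d').$$
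The first inequality gives $z(t_1)\ge\int g$ for $g\ge0$ in (13), so $\chi\le q'(x(t_1))<0$. Then $g_0\ge0$ by (19). All coefficients of $T_0$ are nonnegative, provided $\varepsilon$ was chosen small enough. Therefore $w_0\le0$, and $w_0=0$ on $E$.

If $t$ and $t-h_j$ lie in $[s,t_1]$, then at the time $t$
$$G_{v_{h_j}\beta_0}\ge A_j\min f_v,\qquad G_{v_0v_{h_j}}\ge\beta_0\,\partial_vA_j\min f_v,$$
the minima being taken over our compact set. Recall that $H$ is computed with $\beta=1$. It follows that

(i) $\varepsilon g_0\ge c_1$ on each $F-h_j$;

(ii) the coefficient of $\xi(t\pm h_j)$ in $T_0\xi(t)$ is at least $c_1$ whenever $t,\,t\pm h_j\in[s,t_1]$.

We turn to the derivatives that multiply $\Xi_E$. If $t-d\in E$, then $\alpha_{d+h_j}=1$ for all $j$, so $N_d$ depends on no control variable except $v_d$. For $d=0$, the derivative $G_{\alpha_0}=-\beta_0N_0$ thus depends only on variables whose increments in $\Xi_F$ vanish. In the remaining cases
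$$G_{\alpha_d}=Y_d\,[\dot\varphi(t+\theta-d)-N_d]\qquad(t-d\in E,\ d\ne0),$$
$$G_{\gamma_d}=Y_d'\,\big[f(\cdot,x_d,\varphi(t+\theta-d-\tau),v_d)-f(\cdot,x_d,x_{d+\tau},v_d)\big]\qquad(t-d\in E+\tau),$$
where the dot stands for $t+\theta-d$. The factors $Y_d=\partial G/\partial y_d$ and $Y'_d=\partial G/\partial N_d$ are nonnegative, and nondecreasing in $\beta_0$ and in every $v_{d'}$.

On $E$ we have $\gamma=1$ and $x(t)=x_0+O(\delta)$. By (8), for small $\delta$ the first bracket has the sign $-\varsigma$ and is bounded away from zero. Its only control variable has zero increment. By (7) and (8), the second bracket multiplied by $-\varsigma$ is nonnegative and nondecreasing in $v_d$. Since $\Xi_E\ge0$, $\Xi_F\le0$ and $\chi<0$, every term of
$$-\varsigma\,\chi\,G_{\Omega\Omega}[\Xi_E,\Xi_F]\tag{22}$$
is nonnegative. Thus $-\varsigma c(s)\ge0$.

It remains to prove the lower bound. Put $u_0=s$ if $t_1-s\in\Lambda$, and $u_0=s+\tau$ otherwise. There is a chain of distinct points $u_0,\dots,u_L=t_1$ in $[s,t_1]$, with steps $\pm h_j$ and with $L\le C(1+\operatorname{ord}s)$.

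To construct it, write $t_1-u_0$ as a shortest sum of terms $\pm h_j$. Before a step $+h_j$, move by steps $-h_1$ into $[s,s+h_1]$. Before a step $-h_j$, move by steps $+h_1$ into $[t_1-h_1,t_1]$. Since $t_1-s>h_1+h_m$, we stay in $[s,t_1]$. We end in $t_1+\mathbb Zh_1$, go on to $t_1$ by steps $h_1$, and erase the loops.

Put $U_l=[u_l-\delta,u_l)$. For small $\delta$, $U_l\subset[s,t_1]$ unless $u_l=s$. Since $-w_0=\sum_kT_0^kB\varepsilon g_0$, properties (i) and (ii) give
$$-w_0\ge c_1^{L-l}\quad\text{on }U_l\qquad(l<L,\ u_l\ne s).$$

If $u_0=s$, then $L\ge2$ and $U_1=E+h_j$ for some $j$. On this interval $-\varsigma G_{\alpha_{h_j}v_0}$ is bounded below by a positive constant, because $\partial_vA_j>0$. If $u_0=s+\tau$ and (7) is strict, the same is true of $-\varsigma G_{\gamma_0v_0}$ on $U_0=E+\tau$, because $f_{x_2v}>0$. In either case (22) is at least $c_2c_1^L$ on an interval of length $\delta$. So $-\varsigma c(s)\ge c_2c_1^L$, which gives (9). ∎

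**Proof of Theorem 4.** Fix $u\in\mathcal R$. By Lemma 3 the set $\{P\in\mathcal P_0:c(u)\ne0\}$ is open. As $\mathcal R$ is countable, it suffices to show that this set is dense.

Let $P^0\in\mathcal P_0$. Let $P^1$ be the example (10) with strict inequalities, placed in the first coordinates of $x$ and $v$, with all other entries zero. Then $P^1\in\mathcal P_0$, and $c(u)>0$ for $P^1$. Convolution with a narrow Gaussian changes the data arbitrarily little in $\mathcal P$. We may therefore assume that the data of $P^0,P^1$ are entire, and that the functions listed in 2) are bounded when the imaginary parts of their arguments are at most $1$.

Define $P_\zeta$, $\zeta=(\zeta_1,\zeta_2)$, by taking $(1-\zeta_1)P^0+\zeta_1P^1$ and multiplying its terminal cost by $\zeta_2$. The open set $\{\zeta\in\mathbb R^2:P_\zeta\in\mathcal P_0\}$ contains the polygonal line with vertices $(0,1),(0,0),(1,0),(1,1)$. We claim that $c(u)$ is real analytic on this set. Since $c(u)\ne0$ at $(1,1)$, it then cannot vanish identically near $(0,1)$, and density follows.

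Fix a point $\zeta^0$ of the set. Let $\zeta$ and $v$ be complex, with $|\zeta-\zeta^0|$ and $\|\operatorname{Im}v\|_\infty$ small. By Gronwall's inequality, $\operatorname{Im}x$ is small. So $Q$ and $\nabla Q\in L^\infty$ are holomorphic in $(\zeta,v)$ and bounded uniformly in $\eta$, and $|J_{10}-J_{00}|\le C\delta$.

At $\zeta^0$ the equation $\nabla J_{\sigma0}(v)=0$ has the solution $v^{\sigma0}$. By Lemma 2 with $T=1-\varepsilon H$, the inverse of its linearization $H$ is bounded on $L^\infty$, uniformly in $s,\delta,\sigma$. The implicit function theorem continues $v^{\sigma0}$ holomorphically to a ball about $\zeta^0$ that does not depend on $s,\delta,\sigma$. For real $\zeta$ the continuation is a real critical point, hence the minimizer.

By (17), the quotients $\delta^{-1}[W(s)-W(s-\delta)]$ extend to uniformly bounded holomorphic functions on this ball. Take $s=u$ and $s=u+\delta$, and let $\delta\to0$. By Montel's theorem, $W'_-(u)$ and $W'_+(u)$ are real analytic in $\zeta$. This proves the claim.

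For the last assertion, put $\Phi=p+W$. Suppose that an optimal moment $t_0(\lambda)$ is continuous and strictly monotone on an open interval. It then passes through some $u\in\mathcal R$, say at $\lambda_0$. Letting $\lambda\to\lambda_0$ from both sides in
$$\Phi'_-(t_0(\lambda))\le\lambda\le\Phi'_+(t_0(\lambda)),$$
we get $\Phi'_-(u)=\lambda_0=\Phi'_+(u)$. This contradicts $c(u)\neq0$. ∎

**Proof of Theorem 5.** 1) The inequality in Definition 1 survives, with a smaller $\varepsilon$, the addition of a function with small Lipschitz constant. So Lemma 3 gives the first assertion. An interior locked moment is a corner of $W$, and is resonant by (3).

2) If $p''\ge C_0\kappa$, then $\Phi=p+W$ is convex and has a dense set of corners. Hence it is strictly convex. So $t_0(\lambda)$ is unique, continuous, nondecreasing and onto $[a,b]$. It equals $u\in(a,b)$ exactly for $\lambda\in[\Phi'_-(u),\Phi'_+(u)]$.

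On any interval of $\lambda$, the function $t_0(\lambda)$ either is constant or passes through a corner. In both cases it is constant on a subinterval. A moment that is optimal for an open interval of $\lambda$ is locked for each of them.

The set of $p$ with a locked moment is open by 1). To prove that it is dense, take $p\in C^2$ and a minimizer $s^*$ of $p+W$. Add to $p$ a $C^1$-small function which is positive for $s\ne s^*$ and equals $K(s-s^*)^2$ near $s^*$, with $K$ large. The new $\Phi$ has the unique minimizer $s^*$ and is strictly convex near it. For small $|\lambda|$ all minimizers of $\Phi(s)-\lambda s$ lie in that neighbourhood. The preceding argument gives arbitrarily small $\lambda$ with a locked moment.

3) The minimizer of $W(s)-\lambda s$ is unique for all but countably many $\lambda$. A unique minimizer is locked unless $\lambda$ is a one-sided derivative of $W$ at it. So it suffices to estimate the set of all one-sided derivatives of $W$.

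The resonant moments of order at most $k$ divide $(a,b)$ into at most $2(2k+1)^m+1$ intervals. By (3), our set is covered by the same number of closed intervals, of total length at most
$$C_0\kappa(b-a)+2C_0\sum_{\langle d\rangle>k}\vartheta^{\langle d\rangle}.$$
The last sum tends to zero exponentially, while the number of intervals grows polynomially. Both assertions follow. ∎

**Proof of the Remark.** The two costs agree on controls that satisfy the constraints, so $W^c\ge W$. Let $v'$ attain $W(s')$. By (20) and (14), it violates the constraints by $O(|s'-s|)$.

Choose an $l$-dimensional space of bounded increments on which the differential of the constraints, at the optimal control for $s$, is invertible. By (15) and (20), this differential changes by $O(|s'-s|)$ on passing to $(s',v')$. The inverse function theorem gives a correction of $v'$ in this space, of size $O(|s'-s|)$, which restores the constraints. Since $v'$ is a critical point of the functional defining $W(s')$, the correction costs $O(|s'-s|^2)$. ∎
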